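# The Infinite-Depth Limit of Trained ReLU Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the infinite-depth limit of ReLU residual networks of any fixed width, trained by stochastic gradient descent from independent Gaussian weights in the diffusive scaling. After any fixed number of steps, the network and its backpropagation Jacobians converge to a stochastic flow of diffeomorphisms with an anticipating drift. The cumulative trained weights converge to a Brownian motion plus a trend. This derives the diffusive regime observed by Cont, Rossier and Xu from the training algorithm, for the nonsmooth activation that they left open. With layerwise clipping, we also bound the Jacobians uniformly in the depth and in the number of steps, over any finite training time. Closeness to initialization cannot explain these results: at depth $L$, every ball around the initial weights contains networks whose Jacobian has size $\exp(cL^{1/6})$.

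## 1 Introduction

A residual network [14] with $L$ layers, in the diffusive scaling, computes
$$h_{k+1}=h_k+L^{-1/2}F(\theta_k,h_k),\qquad h_0=x\in\mathbb R^d. \tag{1.1}$$
We consider ReLU blocks, such as $F=V\,\mathrm{ReLU}(Ah+b)$ with $V$ a matrix or a scalar.

Cont, Rossier and Xu [6], following [5], found numerically that the trained weights of deep ReLU networks resemble the increments of a diffusion plus a trend. They obtained stochastic differential equations (SDEs) for the forward and backward passes under two hypotheses: the activation is $C^3$, and the weights are increments of an adapted Itô process. Neither holds for the networks in which the regime was observed. ReLU is not differentiable, and after one gradient step every layer depends on all later layers.

At initialization, diffusion limits are known [18, 16], including for the ReLU forward pass [13]. For smooth blocks, training limits have been proved in scalings that lead to ordinary differential equations [17, 4, 3]. Training in the diffusive scaling has been described at infinite width [21, 2]. At fixed width, the closest results are those of Zhang and Hayou [22] for linear blocks and of Gassiat and Suciu [11] for finitely many smooth vector fields with trained coefficients. The expected linearization of the blocks in this scaling is discussed in [4] and [1, Section 3.1]. To our knowledge, no large-depth limit theorem was available for the training of a ReLU network of fixed width.

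The difficulty lies in the backward pass, which is a discontinuous function of the forward pass. Each ReLU gate contributes $L^{-1/2}$ to the Jacobian, and one gradient step changes a positive fraction of the gates. The Jacobian can therefore stay bounded only by cancellation. Yet the gates that change are selected using the same random weights that are supposed to cancel.

**Contributions.** We prove three theorems. All weights of all blocks are trained, and no lower bound on the width is needed.

1. For any step sizes and any fixed number of steps, the forward and backward passes converge to an explicit, well-posed system of anticipating SDEs (Theorem 1).
2. The trained weights follow the diffusive regime of [6], with an explicit trend (Theorem 2).
3. With layerwise clipping, gradients neither explode nor vanish across layers over any finite training time, uniformly in the depth and the step-size schedule (Theorem 3).

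Proposition 1 shows that no estimate based only on the distance from initialization can give these results. We prove instead that training preserves Hölder regularity of the drift in the depth variable. We then show that the Jacobian grows more slowly than any power of the Hölder constant.

We do not obtain a rate of convergence, convergence of the loss to zero, or uniqueness of the limit as the step sizes tend to zero.

**Outline.** Section 2 describes the training dynamics. Section 3 states the limit theorems and collects preliminary estimates. Section 4 proves the stability of backpropagation, which Section 5 uses to pass to the limit.

**Notations.** We write $|\cdot|$ for Euclidean and operator norms, $\langle x\rangle=1+|x|$, and $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. $\mathbb E_\theta$ integrates over a standard Gaussian vector $\theta$, with everything else fixed. The letter $k$ denotes a layer and $r,s,t\in[0,1]$ denote depths, so $h_t$ means $h_{\lfloor Lt\rfloor}$. A sum over $k\in[s,t)$ runs over $\lfloor Ls\rfloor\le k<\lfloor Lt\rfloor$. In matrix products, later layers stand on the left.

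## 2 Training in the diffusive regime

### 2.1 Residual blocks

Fix $d,M,q\ge1$ and matrices $E_1,\dots,E_M\in\mathbb R^{d\times q}$. A layer has parameters $\theta=(v,(a_j,b_j)_{j\le M})\in\Theta=\mathbb R^q\times(\mathbb R^{d}\times\mathbb R)^M$. Set
$$\zeta_j(\theta,x)=a_j\cdot x+b_j,\qquad F(\theta,x)=\sum_{j=1}^M\zeta_j(\theta,x)_+\,E_jv .$$
If $v$ is a $d\times M$ matrix and $E_jv$ is its $j$-th column, this is the two-layer block. If $q=1$, $M=d$ and $E_j$ is the $j$-th basis vector, (1.1) is the ReLU architecture of [6], with $\delta_k=L^{-1/2}v_k$.

We call $\mathbf 1_{\{\zeta_j>0\}}$ a *gate*. Derivatives are those of automatic differentiation:
$$\partial_xF=\sum_j\mathbf 1_{\{\zeta_j>0\}}E_jv\,a_j^\top,\qquad
\partial_\theta F\,\Delta=\sum_j\mathbf 1_{\{\zeta_j>0\}}\big(\zeta_j(\theta,x)E_j\Delta^v+\zeta_j(\Delta,x)E_jv\big).$$
Here $\Delta^v,\Delta^{a_j},\Delta^{b_j}$ are the components of $\Delta\in\Theta$.

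**Assumption 1 (Blocks and initialization).** The matrix $\sum_jE_jE_j^\top$ is positive definite. The initial weights $\theta^0_0,\dots,\theta^0_{L-1}$ are independent standard Gaussian vectors.

For given weights, let $\Psi_{s,t}$ be the map $h_s\mapsto h_t$, and let
$$J_{s,t}(h_s)=\prod_{k\in[s,t)}\big(I+L^{-1/2}\partial_xF(\theta_k,h_k)\big).$$
The map $\Psi_{s,t}$ is continuous and piecewise affine, and $J_{s,t}$ is its derivative almost everywhere.

### 2.2 Gradient descent

Fix distinct inputs $x_1,\dots,x_N$. Step $n$ uses a loss $\ell_n$, a function of the $N$ outputs. Dependence on $n$ allows for minibatches, and a fixed readout can be absorbed in $\ell_n$. A superscript $n$ refers to the weights after $n$ steps. The forward and backward passes are
$$h^n_{t,i}=\Psi^n_{0,t}(x_i),\qquad p^n_{t,i}=J^n_{t,1}(h^n_{t,i})^\top\,\nabla_i\ell_n\big(\Psi^n_{0,1}(x_1),\dots,\Psi^n_{0,1}(x_N)\big),$$
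and we write $z^n_t=(h^n_{t,i},p^n_{t,i})_{i\le N}$. With step sizes $\eta_n>0$, the update is
$$\theta^{n+1}_k=\theta^n_k-\eta_nL^{-1/2}\pi(g^n_k),\qquad g^n_k=\sum_i\partial_\theta F(\theta^n_k,h^n_{k,i})^\top p^n_{k+1,i}. \tag{2.1}$$
The gradient of the loss in $\theta_k$ is $L^{-1/2}g^n_k$, so $\pi=\mathrm{id}$ gives ordinary stochastic gradient descent. The choices $\pi(g)=g/\sqrt{1+|g|^2}$ and coordinatewise $\tanh$ give layerwise clipping.

**Assumption 2 (Training).** The losses are $C^1$, with gradients locally bounded uniformly in $n$. The map $\pi:\Theta\to\Theta$ is $C^2$ with bounded first and second derivatives, $\pi(0)=0$, and $w\cdot D\pi(g)w>0$ for all $g$ and all $w\ne0$.

Both assumptions are in force throughout.

## 3 Deep network limit

### 3.1 Limit of the training dynamics

Let $W$ be a cylindrical Brownian motion on the Gaussian space $L^2(\Theta)$. Thus the $W_t(f)$ are jointly Brownian, with covariance $t\,\mathbb E_\theta[ff']$. For a constant drift $u\in\mathbb R^d$, let $\bar\Phi^u_{s,t}(x)$ and $\bar G^u_{s,t}(x)$ solve the Itô equations
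$$d\bar\Phi=u\,dt+W\big(dt,F(\cdot,\bar\Phi)\big),\qquad d\bar G=W\big(dt,\partial_xF(\cdot,\bar\Phi)\big)\bar G, \tag{3.1}$$
starting from $(x,I)$ at time $s$. The first equation has Lipschitz coefficients and the second is linear. Lemma 1 provides versions continuous in $(s,t,x,u)$, which can be evaluated at random points. We use them to define solutions with a non-adapted drift, in the manner of Davie [7].

**Definition 1.** Let $\mu_t(x)$ be a continuous random vector field. A continuous path $H$ solves
$$dH_t=W\big(dt,F(\cdot,H_t)\big)+\mu_t(H_t)\,dt \tag{3.2}$$
if $H_t=\bar\Phi^0_{s,t}(H_s)+(t-s)\mu_s(H_s)+o(t-s)$, uniformly in $s<t$.

For $z=(y_i,p_i)_i$, put
$$g(\theta,z)=\sum_i\partial_\theta F(\theta,y_i)^\top p_i,\qquad \beta(x,z)=\mathbb E_\theta\big[\partial_\theta F(\theta,x)\,\pi(g(\theta,z))\big].$$
The limit is defined recursively. Given paths $Z^m_t=(H^m_{t,i},P^m_{t,i})_i$ for $m<n$, set
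$$\Delta^n_t(\theta)=-\sum_{m<n}\eta_m\,\pi(g(\theta,Z^m_t)),\qquad \mu^n_t(x)=-\sum_{m<n}\eta_m\,\beta(x,Z^m_t). \tag{3.3}$$
Let $\bar\Psi^n_{s,t}$ be the solution map of (3.2) with drift $\mu^n$, and set
$$H^n_{t,i}=\bar\Psi^n_{0,t}(x_i),\qquad P^n_{t,i}=D\bar\Psi^n_{t,1}(H^n_{t,i})^\top\nabla_i\ell_n(H^n_1). \tag{3.4}$$

**Definition 2.** Random fields converge *uniformly in law* if every sequence of depths tending to infinity has a subsequence along which they can be coupled with the limit so as to converge almost surely, uniformly on compact sets.

**Theorem 1 (SDE limit of trained ReLU networks).** Almost surely, the recursion (3.3)–(3.4) is well defined, and for every $n$:

(i) Equation (3.2) with drift $\mu^n$ has exactly one solution from every $(s,x)$. The maps $\bar\Psi^n_{s,t}$ are $C^1$ diffeomorphisms of $\mathbb R^d$.

(ii) Along every solution $H$, the derivative $\partial_x\mu^n_t(H_t)$ exists for almost every $t$ and is bounded. The matrix $\bar J_t=D\bar\Psi^n_{0,t}(H_0)$ is the unique continuous solution of
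$$\bar J_t=\Big(\bar G^{\,\mu^n_s(H_s)}_{s,t}(H_s)+\int_s^t\partial_x\mu^n_r(H_r)\,dr\Big)\bar J_s+o(t-s),\qquad \bar J_0=I, \tag{3.5}$$
with a remainder uniform in $s<t$.

Moreover, for every $n$, as $L\to\infty$,
$$\big(\Psi^m_{s,t}(x),J^m_{s,t}(x)\big)_{m\le n}\longrightarrow\big(\bar\Psi^m_{s,t}(x),D\bar\Psi^m_{s,t}(x)\big)_{m\le n}$$
uniformly in law, as fields in $(s,t,x)$ and $(\eta_0,\dots,\eta_{n-1})\in(0,\infty)^n$.

The theorem covers test inputs as well as training inputs. It also shows that the loss after $n$ steps converges as a function of the step size. This is a fixed-width form of the transfer of learning rates across depth studied in [21, 2].

**Remark 1.** For two-layer blocks and $\pi=\mathrm{id}$, one has $\beta(x,z)=\sum_iK(x,y_i)p_i$, where
$$K(x,y)=\frac M{2\pi}|\hat x||\hat y|\big(\sin\alpha+2(\pi-\alpha)\cos\alpha\big).$$
In this formula $\pi$ is the number, $\hat x=(x,1)$, and $\alpha$ is the angle between $\hat x$ and $\hat y$. The drift thus has conical singularities along the earlier training trajectories. The existence of the derivative in (ii) rests on showing that no solution stays on them for a positive amount of time.

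### 3.2 Scaling of trained weights

Let $\psi$ be a polynomial of degree at most two on $\Theta$ with $\mathbb E_\theta\psi=0$, and put $w^n_k=L^{-1/2}\psi(\theta^n_k)$. In the architecture of [6], this includes $\delta_k$ and the entries of $\delta_kA_k$ and $\delta_kb_k$.

**Theorem 2 (Diffusive regime for trained weights).** Jointly with Theorem 1, uniformly in law,
$$\sum_{k<Lt}w^n_k\longrightarrow W_t(\psi)+\int_0^t\bar w^n_s\,ds,\qquad \sum_{k<Lt}(w^n_k)^2\longrightarrow t\,\mathbb E_\theta\psi^2.$$
The trend $\bar w^n_s=\mathbb E_\theta[\nabla\psi\cdot\Delta^n_s]$ is Hölder continuous in $s$.

### 3.3 Link with numerical experiments

At the level of cumulative sums, Theorem 2 is the trend-plus-noise decomposition of [6], with the trend exponent $1$ used in their SDE limit. The noise is inherited from the initialization. The trend is computed from the whole path of $W$.

The synthetic experiments of [6] use at most 160 updates at depths up to 10,321, which matches our order of limits. They show rough cumulative sums and a bounded sum of squares, as in Theorem 2. Their fitted trend exponents, 0.8 and 0.9, concern the different statistic $|\delta_k|A_k$, and we do not claim to reproduce them.

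### 3.4 Preliminary results

We fix conventions for all proofs. Condition each $\theta^0_k$ on $|\theta^0_k|\le\log L$. This changes the law of the network, and the Gaussian expectations below, by less than any power of $1/L$. The conditioned law is invariant under $v\mapsto-v$, so $F$ and $\partial_xF$ are centred. It is also invariant under rotations of $(a_j,b_j)$. A gate differs at $\hat x=(x,1)$ and $\hat x'$ only if $(a_j,b_j)$ lies in a double wedge whose angle is that between these vectors. Hence
$$\mathbb E_\theta\big[\langle\theta\rangle^p\,\mathbf 1\{\text{some gate differs at }\hat x,\hat x'\}\big]\le C_p\,|\hat x-\hat x'|/|\hat x|. \tag{3.6}$$

At finite $L$, depths are taken in $L^{-1}\mathbb Z$. We set
$$\gamma=\tfrac9{20},\qquad \tau_0=\lceil L^{3/5}\rceil/L,\qquad \tau=\max(t-s,\tau_0).$$
These choices give $\tau_0^{4/3}=O(L^{-1/2-1/30})$ and $L^{-\gamma}\le\tau_0^{9/8}$.

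Constants in pathwise estimates are *tight*. This means that, given the radii in the statement and $\epsilon>0$, they can be taken deterministic on an event of probability at least $1-\epsilon$, for all large $L$. The symbol $\tilde O$ also allows a fixed power of $\log L$.

We use Freedman's inequality [9]: a real martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $V$, exceeds $\sqrt{2Vy}+ay$ in absolute value at some time with probability at most $2e^{-y}$. Also, if all products of consecutive factors $I+A_k$, including the empty one, have norm at most $\Lambda$, then expansion gives
$$\Big|\prod(I+A_k+D_k)-\prod(I+A_k)\Big|\le\Lambda\big(e^{\Lambda\sum|D_k|}-1\big). \tag{3.7}$$

Let $\Phi^u_{s,t}(x)$ be the flow of the adapted recursion $Y_{k+1}=Y_k+L^{-1/2}F(\theta^0_k,Y_k)+u/L$. Let $G^u_{s,t}(x)$ be the product of the matrices $I+L^{-1/2}\partial_xF(\theta^0_k,Y_k)$ along it.

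**Lemma 1 (Flows with constant drift).**

(a) On all of $\mathbb R^d$, $\mathrm{Lip}(\Phi^0_{s,t}-\mathrm{id})\le C\tau^\gamma$ and $|\Phi^0_{s,t}(x)-x|\le C\tau^\gamma\langle x\rangle$.

(b) For $x,x',u,u'$ of norm at most $R$, we have $|G^u_{s,t}(x)-I|\le C\tau^\gamma$ and
$$|G^u_{s,t}(x)-G^{u'}_{s,t}(x')|\le C\tau^\gamma\big(|x-x'|+\tau|u-u'|\big)^\gamma+CL^{-\gamma}.$$

(c) The fields $(\Phi,G)$ converge uniformly in law to continuous versions of $(\bar\Phi,\bar G)$, jointly with $\sum_{k<Lt}w^0_k\to W_t(\psi)$.

*Proof.* *Step 1: Moments.* To reach all $x$ in (a), allow the last coordinate of $\hat x$ to be any constant, with $\zeta_j=(a_j,b_j)\cdot\hat x$. Let $w=(s,t,\hat x,u)$ range over the compact set where either $\hat x=(x,1)$ and $|x|,|u|\le R$, or $|\hat x|=1$ and $u=0$. For $w,w'$ with the same $(s,t)$, put $\rho=|\hat x-\hat x'|+\tau|u-u'|$. The inequalities of Burkholder and Grönwall give, for every $p\ge2$,
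$$\|\Phi(w)-x\|_p+\|G(w)-I\|_p\le C(t-s)^{1/2},\qquad\|\Phi(w)-\Phi(w')\|_p\le C\rho .$$
The extended state $\hat\Phi$ has bounded negative moments. In the first case $|\hat\Phi|\ge1$. In the second, each layer makes a centred relative change of size $O(L^{-1/2}\langle\theta^0_k\rangle^2)=o(1)$. By Taylor's formula, $\mathbb E|\hat\Phi|^{-p}$ then grows by a factor at most $1+C/L$ per layer.

The difference $G(w)-G(w')$ solves the linear recursion of $G(w)$, forced by the martingale increments $L^{-1/2}[\partial_xF(\theta^0_k,Y_k)-\partial_xF(\theta^0_k,Y'_k)]G'_k$. By (3.6), Rosenthal's inequality and Grönwall's lemma,
$$\|G(w)-G(w')\|_p\le C(\tau\rho)^{1/2}+CL^{-1/2}(L\tau\rho)^{1/p}\le C(\tau\rho+1/L)^{1/2}. \tag{3.8}$$
For arbitrary $w,w'$, the same argument and the flow property give
$$\|\Phi(w)-\Phi(w')\|_p\le C|w-w'|^{1/2},\qquad \|G(w)-G(w')\|_p\le C\big(|w-w'|^{1/4}+L^{-1/2}\big).$$

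*Step 2: A uniform modulus.* By Kolmogorov's criterion, the continuous field $\Phi$ is $\gamma$-Hölder in $w$ with a tight constant. Chaining with large $p$ gives
$$|G(w)-G(w')|\le C\big(|w-w'|^{1/5}+L^{-\gamma}\big) \tag{3.9}$$
on a net of mesh $L^{-3}$ that includes all pairs $(s,t)$.

Let $w'$ be within $L^{-3}$ of a net point $w$. The two trajectories stay within $1/L$ of each other. Their gates can therefore differ only where $|\zeta_j(\theta^0_k,Y_k)|\le(\log L)/L$. This event has conditional probability at most $C\log L/(L|\hat Y_k|)$, so the number of such layers has $L^p$ norm $O(\log L)$. By a union bound over the net, these numbers and the norms of all partial products are at most $L^{1/200}$, with probability tending to one. Then (3.7) gives $|G(w)-G(w')|\le L^{-\gamma}$. Thus (3.9) holds everywhere.

*Step 3: The stated bounds.* It suffices to consider dyadic upper bounds $\tau,\rho$ with $\tau\rho\ge1/L$. Round $w,w'$ to a product net of mesh $(\tau\rho)^5$. By (3.9), this costs $C(\tau\rho+L^{-\gamma})$. The number of pairs in the net is polynomial in $1/(\tau\rho)$. By (3.8), each relevant pair has a difference larger than $A(\tau\rho)^\gamma$ with probability at most $CA^{-p}(\tau\rho)^{p/20}$. Summing over pairs and scales, with $p$ large, proves the second bound in (b). The first follows in the same way, with a net of mesh $\tau^5$.

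When $u=0$, $G$ depends only on the direction of $\hat x$. The bound on the unit sphere therefore gives the Lipschitz estimate in (a). The other estimate in (a) follows because $|\Phi^0_{s,t}(0)|\le C\tau^\gamma$.

*Step 4: Convergence.* Between starting times, finitely many of these processes form a Markov chain. Its jumps vanish locally uniformly, and its rescaled drift and covariance converge locally uniformly to the continuous coefficients of (3.1). That system has pathwise unique global solutions, so its martingale problem is well posed. These conditions imply convergence in law [8, Theorem 7.4.1]. Step 2 gives asymptotic equicontinuity, and Skorokhod's representation gives (c). ∎

Put $\varphi_R(\theta,\xi)=\langle\theta\rangle^3\mathbf 1\{|\xi|\le R\langle\theta\rangle\}$. For a function $\varphi$ on $\Theta\times\mathbb R$ and a fixed $j$, put
$$\bar\varphi(y)=L^{1/2}\,\mathbb E_\theta\,\varphi\big(\theta,L^{1/2}\zeta_j(\theta,y)\big).$$

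**Lemma 2 (Averaging on short intervals).** With probability tending to one, the following hold for all $t-s\le2\tau_0$ and all $x,u,z$ of norm at most $2\log L$ with coordinates in $L^{-1}\mathbb Z$.

(a) Let $f(\theta)$ be a fixed bounded function, or one of $\langle\theta\rangle^4$, $\partial_\theta F(\theta,x)\pi(g(\theta,z))$ and $\mathbf 1\{|\zeta_j(\theta,x)|\le\tau_0^{2/5}\}$. Then
$$L^{-1}\sum_{k\in[s,t)}f(\theta^0_k)=(t-s)\mathbb E_\theta f+\tilde O(\tau_0^{7/4}).$$

(b) Let $\varphi$ be $\varphi_R$ or a fixed compactly supported Lipschitz function, and let $Y_k=\Phi^u_{s,k/L}(x)$. Then $|\bar\varphi|\le C$ and
$$L^{-1/2}\sum_{k\in[s,t)}\varphi\big(\theta^0_k,L^{1/2}\zeta_j(\theta^0_k,Y_k)\big)=L^{-1}\sum_{k\in[s,t)}\bar\varphi(Y_k)+\tilde O(\tau_0^{9/8}).$$

*Proof.* There are polynomially many cases, so (a) follows from Hoeffding's inequality. The variable $\zeta_j(\theta,y)$ is $|\hat y|\ge1$ times a standard normal coordinate of $\theta$. Integrating that coordinate first gives $\overline{\varphi_R}\le C$, and any other admissible $\varphi$ is bounded by a multiple of some $\varphi_R$. The difference of the sums in (b) is a martingale with increments $\tilde O(L^{-1/2})$ and conditional variance $\tilde O(\tau_0L^{-1/2})$. Freedman's inequality applies. ∎

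In particular $L^{-1}\sum_{k\in[s,t)}\langle\theta^0_k\rangle^4\le C\tau$ for all $s\le t$. Define
$$\mathcal B_R=\big\{(\theta_k)_k:\ |\theta_k-\theta^0_k|\le RL^{-1/2}\langle\theta^0_k\rangle\text{ for all }k\big\}.$$
For large $L$ and weights in $\mathcal B_R$, each layer is the identity plus a contraction. Hence every trajectory extends uniquely to all layers. An *$R$-trajectory* is a trajectory of (1.1), for some weights in $\mathcal B_R$, that meets the ball of radius $R$. For such a trajectory put
$$e_k=h_{k+1}-h_k-L^{-1/2}F(\theta^0_k,h_k),\qquad U_t=\sum_{k\in[0,t)}e_k .$$

**Lemma 3 (Forward pass).** Uniformly over $R$-trajectories,
$$|h_t|\le C,\qquad|h_t-h_s|\le C\tau^\gamma,\qquad|U_t-U_s|\le C\tau,$$
$$h_t=\Phi^0_{s,t}(h_s)+U_t-U_s+O(\tau^{1+\gamma}). \tag{3.10}$$
Also, for all $x$ and $u$,
$$\Phi^u_{s,t}(x)=\Phi^0_{s,t}(x)+(t-s)u+O(|u|\tau^{1+\gamma}). \tag{3.11}$$

*Proof.* Telescoping and Lemma 1(a) give
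$$h_t-\Phi^0_{s,t}(h_s)=\sum_{k\in[s,t)}\big[\Phi^0_{(k+1)/L,t}(h_{k+1})-\Phi^0_{(k+1)/L,t}(h_{k+1}-e_k)\big]=\sum e_k+O\Big(\tau^\gamma\sum|e_k|\Big). \tag{3.12}$$
With $e_k=u/L$, this is (3.11). For an $R$-trajectory, $|e_k|\le CL^{-1}\langle\theta^0_k\rangle^2\langle h_k\rangle$, so $|h_t-h_s|\le C\tau^\gamma\sup_{[s,t]}\langle h\rangle$. Thus $\langle h\rangle$ changes by a factor at most two on intervals of a small fixed length. It follows that $h$ is bounded, and the other claims follow. ∎

## 4 Stability of the backpropagation dynamics

### 4.1 Bounds uniform in the number of steps

**Theorem 3 (No exploding or vanishing gradients).** Suppose that $\pi$ is bounded, and fix $T,R<\infty$. For every $\epsilon>0$ there is a constant $C$ such that, for all large $L$, the following holds with probability at least $1-\epsilon$. For every $n\ge1$, every schedule with $\sum_{m<n}\eta_m\le T$, all $s\le t$ and all $|x|\le R$,
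$$|J^n_{s,t}(x)|+|J^n_{s,t}(x)^{-1}|\le C,\qquad|\Psi^n_{s,t}(x)-\Psi^{n-1}_{s,t}(x)|\le C\eta_{n-1}.$$

The number of steps may be arbitrarily large compared with $L$, and the schedule may depend on the initial weights. The trained weights lie within Euclidean distance $O(1)$ of $\theta^0$, but this fact alone gives no such bound.

**Proposition 1 (Instability near initialization).** Fix $x$ and $\varrho>0$. There are random weights $\theta$ such that $\sum_k|\theta_k-\theta^0_k|^2\le\varrho^2$ with probability tending to one, while $L^{-1/6}\log\det J_{0,1}(x)$ is positive and bounded away from zero in probability.

The estimate behind Theorems 1 and 3 uses the following notion.

**Definition 3.** An $R$-trajectory is *$B$-regular with drift* $(u_t)$ if, for all $s\le t$,
$$|u_t|\le B,\qquad|u_t-u_s|\le B\tau^{1/3},\qquad|U_t-U_s-(t-s)u_s|\le B\tau^{4/3}.$$

**Proposition 2 (Jacobians along regular trajectories).** Fix $R$. There is a tight constant $C$ such that, simultaneously for all $3\le B\le\log L$, all $B$-regular $R$-trajectories and all $s\le t$,
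$$|J_{s,t}(h_s)^{\pm1}|\le e^{C(\log B)^{4/5}},\qquad|J_{s,t}(h_s)-I|\le e^{C(\log B)^{4/5}}\tau^\gamma .$$

It matters that the exponent $4/5$ is less than one. Exponent one would give a bound $B^C$, which would allow $B$ to blow up in finite training time. The gain comes from the orthogonality of the drift across dyadic scales. This idea is borrowed from the matching theorem of Leighton and Shor [15]; see also [20].

### 4.2 Detailed proofs

#### 4.2.1 Proof of Proposition 2

We approximate the trajectory at each dyadic scale by an adapted path from a finite list. We then compare the Jacobians of consecutive approximations.

*Step 1: Layers near a kink.* On an interval $[s,t]$ of length at most $2\tau_0$, round $(h_s,u_s)$ to a point $(x,u)$ with coordinates in $L^{-1}\mathbb Z$. By regularity, (3.10) and (3.11), $h$ is within $\tilde O(\tau_0^{4/3})$ of $Y=\Phi^u_{s,\cdot}(x)$. Hence
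$$\xi_{kj}:=L^{1/2}\zeta_j(\theta^0_k,h_k)=L^{1/2}\zeta_j(\theta^0_k,Y_k)+\tilde O(L^{-1/30}). \tag{4.1}$$
Apply Lemma 2(b) to $\varphi_{R'+1}$ and sum over such intervals. For every fixed $R'$ and all $s\le t$, we get
$$L^{-1/2}\sum_{k\in[s,t)}\varphi_{R'}(\theta^0_k,\xi_{kj})\le C\tau, \tag{4.2}$$
with $C$ independent of $B$.

*Step 2: Decomposition of the drift.* Let $\mathcal D_l$ be the partition with nodes $\lfloor Li2^{-l}\rfloor/L$. Let $l_0$ be the largest integer with $2^{-l_0}\ge\tau_0$. Fix $m\le l_0$ and a cell $\mathcal I\in\mathcal D_m$ with left end $s$. Put $\lambda=2^{-m}$, and suppose that $\lambda(\log B)^{4/5}$ is at most a small constant. We will prove
$$\sup_{t\in\mathcal I}|J_{s,t}(h_s)-I|\le C\big(\lambda^\gamma+\lambda(\log B)^{4/5}\big). \tag{4.3}$$

Let $U^l$ be the linear interpolation of $U$ on $\mathcal D_l$. Define
$$\omega_l^2=\frac1{|\mathcal I|}\int_{\mathcal I}|\dot U^{l+1}-\dot U^l|^2\quad(m\le l<l_0),\qquad\omega_{l_0}=B\tau_0^{1/3}.$$
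The differences $\dot U^{l+1}-\dot U^l$ are orthogonal, and $|\dot U^{l_0}|\le C$ by Lemma 3. Therefore $\sum\omega_l^2\le C$. Regularity gives $\omega_l\le CB2^{-l/3}$. The smoothed sequence
$$\varepsilon_l=2^{-l/3}+\sum_{i=m}^{l_0}2^{-|i-l|}\omega_i$$
satisfies both of these bounds, and $\varepsilon_{l+1}/\varepsilon_l\in[1/2,2]$. Use Hölder's inequality for $l\le3\log_2B$ and a geometric sum for larger $l$. This gives
$$\sum_l\varepsilon_l^{2/5}\le C(\log B)^{4/5}. \tag{4.4}$$
The function $U^{i+1}-U^i$ vanishes at the nodes of $\mathcal D_i$, and $|U-U^{l_0}|\le CB\tau_0^{4/3}$. Consequently
$$L^{-1}\sum_{k\in\mathcal I}|U_{k/L}-U^l_{k/L}|\le C\lambda\sum_{i\ge l}2^{-i}\omega_i\le C\lambda2^{-l}\varepsilon_l. \tag{4.5}$$

*Step 3: Adapted approximations.* Fix a large deterministic constant $A$, and let $\varepsilon\in[2^{-l-1},1]$ be a power of two. A *code* of level $l$ and precision $\varepsilon$ consists of a starting point in $\varepsilon2^{-l}\mathbb Z^d$ and one drift in $\varepsilon\mathbb Z^d$ for each cell of $\mathcal D_l$ in $\mathcal I$. All these vectors must have norm at most $A$. Concatenating the flows $\Phi^u$ turns a code into an adapted path on $\mathcal I$. The logarithm of the number of codes is at most
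$$C\big(\lambda2^l\log(2/\varepsilon)+l+1\big). \tag{4.6}$$

Take for $\varepsilon$ the largest power of two not exceeding $\min(\varepsilon_l,1)$. It is comparable to $\varepsilon_l$. We construct a code whose path $Y^l$ tracks $h$. Start at the lattice point nearest to $h_s$. On a cell $[r,r']$, use the lattice drift $u$ nearest to
$$\big(h_{r'}-\Phi^0_{r,r'}(Y^l_r)\big)/(r'-r).$$
Suppose that $|Y^l_r-h_r|\le C_1\varepsilon2^{-l}$. Lemmas 1(a) and 3 give $|u|\le C(1+C_1)$. Since $2^{-\gamma l}\le2\varepsilon\lambda^{\gamma-1/3}$, (3.11) then gives
$$|Y^l_{r'}-h_{r'}|\le C\varepsilon2^{-l}\big(1+(1+C_1)\lambda^{\gamma-1/3}\big)\le C_1\varepsilon2^{-l},$$
for $C_1$ large and $\lambda$ small. The bound thus holds at every node, and we obtain a code if $A$ is large enough.

By (3.10), $(r'-r)u=U_{r'}-U_r+O(\varepsilon2^{-l})$. Using (3.10) and (3.11) inside each cell, we get
$$|Y^l_t-h_t|\le|U_t-U^l_t|+C\varepsilon2^{-l}.$$
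With (4.5), and after enlarging $A$, this yields
$$L^{-1}\sum_{k\in\mathcal I}|Y^{l+1}_k-Y^l_k|\le\delta:=A\lambda2^{-l}\varepsilon,\qquad\sup_{\mathcal I}|Y^{l_0}-h|\le L^{-1/2}. \tag{4.7}$$

*Step 4: Comparison of consecutive levels.* Consider two deterministic codes, of levels $l$ and $l+1$ and precisions $\varepsilon$ and $\varepsilon'\in[\varepsilon/2,2\varepsilon]$, with paths $Y,Y'$. Put $A_k=L^{-1/2}\partial_xF(\theta^0_k,Y_k)$. Let $\Gamma_k$ be the product of the factors $I+A_i$ over the layers $i<k$ of $\mathcal I$. Define $A'_k,\Gamma'_k$ likewise. Then $Q_k=\Gamma_k^{-1}\Gamma'_k$ satisfies
$$Q_{k+1}-Q_k=\Gamma_k^{-1}(I+A_k)^{-1}(A'_k-A_k)\Gamma'_k .$$
Call this increment *retained* if $|\Gamma_k^{-1}|,|\Gamma'_k|\le4$ and $L^{-1}\sum_{i\le k}|Y_i-Y'_i|\le\delta$. This condition depends only on the weights before layer $k$.

The matrix $A'_k-A_k$ is conditionally centred, and $(I+A_k)^{-1}=I+O(L^{-1/2}\langle\theta^0_k\rangle^2)$. By (3.6), a retained increment therefore has conditional mean and variance $O(L^{-1}|Y_k-Y'_k|)$. Its size is $\tilde O(L^{-1/2})$. By Freedman's inequality, with probability at least $1-Ce^{-y}$, all partial sums of retained increments are bounded by
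$$\sigma_l=C\big(\delta+\sqrt{\delta y}\big)+\tilde O(L^{-1/2})\,y .$$
Take $y=A'(\lambda2^l\log(2/\varepsilon)+l+1)$. At level $l$ there are at most $C^{l+1}$ choices of $m,\mathcal I,\varepsilon,\varepsilon'$. By (4.6), the bound holds for all levels, cells, precisions and pairs of codes, with probability arbitrarily close to one when $A'$ is large. This event depends neither on $B$ nor on the trajectory.

Apply it to the codes of Step 3. We have
$$\sqrt{\delta y}\le C\lambda\varepsilon_l^{2/5}+C\sqrt{\lambda2^{-l}(l+1)},$$
and the values of $y$ sum to $\tilde O(\lambda/\tau_0)$. By (4.4),
$$\sum_{l=m}^{l_0-1}\sigma_l\le C\big(\lambda^\gamma+\lambda(\log B)^{4/5}\big).$$
At level $m$ the drift is constant, so $|\Gamma^m-I|\le C\lambda^\gamma$ by Lemma 1(b). Suppose that $|\Gamma^l-I|\le1/2$ on $\mathcal I$. If all increments before layer $k$ are retained, then $|Q_k-I|\le\sigma_l\le1$. Hence $|\Gamma^{l+1}_k|\le4$, and by (4.7) the next increment is retained too. All increments are therefore retained, and $|\Gamma^{l+1}-\Gamma^l|\le2\sigma_l$. Induction on $l$ proves (4.3) with $\Gamma^{l_0}$ in place of $J$.

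*Step 5: Return to the network.* The factors of $J$ and $\Gamma^{l_0}$ differ by
$$D_k=L^{-1/2}\big(\partial_xF(\theta_k,h_k)-\partial_xF(\theta^0_k,Y^{l_0}_k)\big).$$
By (4.7) and the definition of $\mathcal B_R$, their $j$-th gates can differ only if $|\xi_{kj}|\le C\langle\theta^0_k\rangle$. Thus
$$|D_k|\le CL^{-1}\langle\theta^0_k\rangle^2+CL^{-1/2}\sum_j\varphi_C(\theta^0_k,\xi_{kj}). \tag{4.8}$$
By (4.2), $\sum_{k\in\mathcal I}|D_k|\le C\lambda$. Now (3.7) gives (4.3).

An interval $[s,t]$ lies in at most two adjacent cells of length comparable to $\tau$. By the product rule for $J$, (4.3) gives
$$|J_{s,t}-I|\le C\big(\tau^\gamma+\tau(\log B)^{4/5}\big)\le\tfrac12$$
whenever $\tau(\log B)^{4/5}$ is small. Any longer interval splits into at most $C(\log B)^{4/5}$ such intervals. Both claims follow. ∎

#### 4.2.2 Proof of Theorem 3

**Lemma 4 (Training preserves regularity).** Suppose that $|x_i|\le R$, $\sum_{m<n}\eta_m\le T$, and $\theta^m\in\mathcal B_R$ for $m\le n$. Suppose also that, for $m<n$,
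$$|p^m_t|\le\Lambda_m,\qquad|p^m_t-p^m_s|\le\Lambda_m\tau^\gamma,\qquad\Lambda_m\le\log L .$$
Then every $R$-trajectory of $\theta^n$ is $B_n$-regular with drift $u_t=-\sum_{m<n}\eta_m\beta(h_t,z^m_t)$, where
$$B_n=C\Big(1+\sum_{m<n}\eta_m\Lambda_m\Big).$$
The tight constant $C\ge3$ depends on $R$ and $T$, but not on $n$ or the schedule.

*Proof.* For bounded positions, (3.6) and the Lipschitz property of $\pi$ give $|\beta(x,z)|\le C|p|$ and
$$|\beta(x,z)-\beta(x',z')|\le C(|p|+|p'|)\big(|x-x'|+|y-y'|\big)+C|p-p'| .$$
With Lemma 3, this gives the two bounds on $u$. For the third bound, write
$$e_k=-L^{-1}\sum_{m<n}\eta_m\int_0^1\partial_\theta F\big(\theta^0_k+\alpha(\theta^n_k-\theta^0_k),h_k\big)\,d\alpha\;\pi(g^m_k).$$
Fix $m$ and an interval $[s,t]$ of length at most $2\tau_0$. Round $(h_s,z^m_s)$ to a point $(x,z)$ with coordinates in $L^{-1}\mathbb Z$. On this interval, all states in the $m$-th term are within $\tilde O(\tau_0^\gamma)$ of $(x,z)$. All weights are within $\tilde O(L^{-1/2})$ of $\theta^0_k$.

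Since $\gamma>2/5$, the gates agree with those computed from $(\theta^0_k,x,z)$, unless one of the latter preactivations is at most $\tau_0^{2/5}$ in absolute value. By Lemma 2(a), there are $O(L\tau_0^{7/5})$ such layers, and each contributes $\tilde O(\eta_m/L)$. At every other layer the $m$-th term is
$$-\eta_mL^{-1}\big(\partial_\theta F(\theta^0_k,x)\pi(g(\theta^0_k,z))+\tilde O(\tau_0^\gamma)\big).$$
Applying Lemma 2(a) again and summing over $m$ gives
$$U_t-U_s=(t-s)u_s+\tilde O(\tau_0^{7/5})=(t-s)u_s+O(\tau_0^{4/3}).$$
For a longer interval, sum over pieces of length between $\tau_0$ and $2\tau_0$ and use the Hölder bound on $u$. ∎

Now let $\pi$ be bounded. After enlarging $R$, all iterates lie in $\mathcal B_R$. By Lemma 3, the outputs and the loss gradients are bounded. Since $p_s=J_{s,t}^\top p_t$, Proposition 2 allows us to take
$$\Lambda_m=e^{C(\log B_m)^{4/5}}\le C'B_m$$
in Lemma 4. Induction and Grönwall's lemma give $B_n,\Lambda_n\le Ce^{CT}$. For large $L$ this is below $\log L$, so both results apply at every step. This proves the bound on the Jacobians.

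Every point of the segment from $\theta^{n-1}$ to $\theta^n$ is an iterate for a schedule with a shorter last step. Along this segment, parametrized by $[0,1]$, $\Psi_{s,t}(x)$ is continuous and piecewise polynomial. Its derivative is
$$-\eta_{n-1}L^{-1}\sum_{k\in[s,t)}J_{(k+1)/L,t}\,\partial_\theta F(\theta_k,h_k)\,\pi(g^{n-1}_k)=O(\eta_{n-1}).$$
This proves the second bound. ∎

**Remark 2.** For a fixed number of steps of bounded size, $\pi$ need not be bounded. Once $h^n$ and $p^n$ are bounded, $|g^n_k|\le C\langle\theta^0_k\rangle$, so $\theta^{n+1}\in\mathcal B_{R'}$ for a tight $R'$. By induction, Lemmas 3 and 4 and Proposition 2 apply at every step, with tight constants depending on $n$.

#### 4.2.3 Proof of Proposition 1

Choose $j$ with $E_j\ne0$ and put $\delta=cL^{-1/3}$. Go through the layers in order. Whenever $|\zeta_j(\theta^0_k,h_k)|\le\delta$, change the bias so that this preactivation becomes $\delta\,\mathrm{sign}(a_j\cdot E_jv)$. The resulting trajectory is adapted.

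With probability tending to one, at most $C\delta L$ layers are changed. The squared displacement is then at most $4C\delta^3L$, which is at most $\varrho^2$ for small $c$. Also $\sum|e_k|=\tilde O(\delta^2L^{1/2})\to0$, so $h$ is bounded by (3.12). Expanding the determinant gives
$$\log\det J_{0,1}=L^{-1/2}\sum_k\operatorname{tr}\partial_xF(\theta^0_k,h_k)+L^{-1/2}\sum_k\chi_k+O(1).$$
Here $\chi_k=|a_j\cdot E_jv|$ if the gate of layer $k$ was switched, and $\chi_k=0$ otherwise. The first sum is a martingale of bounded variance. While $h_k$ is in a fixed ball, $\chi_k$ has conditional mean at least $c'\delta$ and conditional variance $O(\delta)$. The second sum is therefore at least $c'\delta L^{1/2}-o(1)$ with high probability. This has order $L^{1/6}$. ∎

## 5 Passage to the limit

### 5.1 Preliminary results

Let $\nu_{j,x}$ be the Gaussian surface measure on the hyperplane $\zeta_j(\theta,x)=0$. It is defined by
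$$\int f\,d\nu_{j,x}=\mathbb E_\theta\big[f(\theta|_{b_j=-a_j\cdot x})\,\phi(a_j\cdot x)\big],$$
where $\phi$ is the standard normal density. Samples with $p_i=0$ can be deleted from $z$ without changing $\beta$.

**Lemma 5 (Smoothness off the diagonal).** The function $\beta(x,z)$ is locally $C^{1,1}$ where $x$ and the $y_i$ are pairwise distinct. So is $z\mapsto\beta(y_1,z)$ where the $y_i$ are pairwise distinct. In the first case, with $\Delta=\pi(g(\theta,z))$,
$$\partial_x\beta=\sum_j\mathbb E_\theta\Big[\mathbf 1_{\{\zeta_j(\theta,x)>0\}}\big(E_j\Delta^va_j^\top+E_jv(\Delta^{a_j})^\top\big)\Big]+\sum_j\int\zeta_j(\Delta,x)\,E_jv\,a_j^\top\,d\nu_{j,x}. \tag{5.1}$$

*Proof.* List the distinct positions as $y_\alpha$. The integrand of $\beta$ is a finite sum of products of gates, each multiplied by a $C^2$ function whose derivatives grow polynomially. A product of $j$-th gates equals $\mathbf 1\{b_j>m_j\}$, where $m_j$ is a maximum of some of the numbers $-a_j\cdot y_\alpha$. Integrating the biases gives a $C^2$ function of $(x,z)$ and the $m_j$, again with polynomial bounds.

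When the positions move by $\epsilon$, the maximizing index changes only if some $a_j\cdot(y_\alpha-y_{\alpha'})$ changes sign. This event has polynomially weighted probability $O(\epsilon)$. The gradient of the expectation is therefore locally Lipschitz. Differentiation in $x$ gives (5.1), where the last sum comes from the moving endpoint $b_j=-a_j\cdot x$. ∎

The next lemma will keep trajectories away from the singularities of the drift. It is related to the use of true roughness in [10, 11].

**Lemma 6 (Level sets are negligible).** Almost surely, the following holds for all $D$ and all paths as below. Let $\mathcal O$ be the set of configurations $z=(y_\alpha,p_\alpha)_{0\le\alpha\le\bar\alpha}$ with pairwise distinct $y_\alpha$ and $p_0\ne0$. Let $D:\mathcal O\to\mathbb R^d$ be locally $C^{1,1}$, with $\partial_{p_0}D$ invertible. Let $z_t$ be a continuous path of configurations such that, for some bounded $u_{\alpha,s}$,
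$$y_{\alpha,t}=\bar\Phi^{u_{\alpha,s}}_{s,t}(y_{\alpha,s})+O(t-s),\qquad p_{\alpha,s}=\bar G^{u_{\alpha,s}}_{s,t}(y_{\alpha,s})^\top p_{\alpha,t}+O(t-s).$$
Then $\{t:z_t\in\mathcal O,\ D(z_t)=0\}$ has Lebesgue measure zero.

*Proof.* The limit fields satisfy Lemma 1(a), Lemma 1(b) and (3.11), with $\tau=t-s$ and without the term $L^{-\gamma}$. The field $\bar\Phi$ is also locally $\gamma$-Hölder.

Take deterministic data $w=(z,u,A,c)$, with $z\in\mathcal O$ and $A$ a linear map whose block $A_{p_0}$ is invertible. For $t\ge s$, define the Itô process
$$S^w_{s,t}=c+\sum_\alpha A_{y_\alpha}\big(\bar\Phi^{u_\alpha}_{s,t}(y_\alpha)-y_\alpha\big)-\sum_\alpha A_{p_\alpha}\big(\bar G^{u_\alpha}_{s,t}(y_\alpha)-I\big)^\top p_\alpha .$$
Its drift is constant. At $t=s$, its diffusion coefficient is the function
$$\theta\mapsto\sum_\alpha\big(A_{y_\alpha}F(\theta,y_\alpha)-A_{p_\alpha}\partial_xF(\theta,y_\alpha)^\top p_\alpha\big).$$
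By Assumption 1, there is a $j$ with $E_j^\top p_0\ne0$. Across almost every point of the hyperplane $\zeta_j(\theta,y_0)=0$, only one gate switches. The function jumps there by $-(E_jv\cdot p_0)A_{p_0}a_j\ne0$, so it is nonzero in $L^2(\Theta)$.

Restrict $w$ to a compact set. Stop the process when one of the pairs $(\bar\Phi,\bar G)$ leaves a small fixed neighbourhood of its initial value. Until then, the norm of the diffusion coefficient is bounded above and away from zero.

The function $S\mapsto(\delta^2+|S|^2)^{1/2}$ is convex and 1-Lipschitz, and its Hessian is at least $I/(3\delta)$ on $\{|S|\le\delta\}$. By Itô's formula and Burkholder's inequality, the time spent in this ball during $[s,s+\lambda]$, before stopping, has $L^p$ norm at most $C_p\delta\lambda^{1/2}$. For $\delta=\lambda^{3/4}$, it exceeds $\lambda/2$ with probability $O(\lambda^{p/4})$.

Apply the Borel–Cantelli lemma, with $p$ large, over all dyadic intervals $[s,s+\lambda]$ and $\lambda^3$-nets of the compact set. By continuity of the fields, no stopping occurs when $\lambda$ is small. Thus, almost surely, for all small $\lambda$ and all net points $w$,
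$$\mathrm{Leb}\{t\in[s,s+\lambda]:|S^w_{s,t}|\le\lambda^{3/4}\}\le\lambda/2. \tag{5.2}$$
Do this for every $\bar\alpha$ and a countable exhaustion by compact sets.

Suppose that the set in the statement has positive measure, and take dyadic intervals $[s,s+\lambda]$ shrinking to a density point in it. The data $(z_s,u_s,\nabla D(z_s),D(z_s))$ eventually stay in one compact set. Let $w$ be a nearest net point. The path $z$ is $\gamma$-Hölder, so Taylor's formula and the Hölder bounds on the fields give
$$D(z_t)=S^w_{s,t}+O(\lambda^{2\gamma}),\qquad t\in[s,s+\lambda].$$
Since $2\gamma>3/4$, this contradicts (5.2). ∎

### 5.2 Proof of Theorem 1

*Step 0: Coupling.* Pass to a subsequence of depths along which the fields of Lemma 1(c) and the tight constants, for all integer radii, converge jointly in law. Include Lemma 2 for a countable dense family of test functions. By Skorokhod's theorem we may assume almost sure convergence, and then sample the initial weights from their conditional laws. Fix a realization for which the estimates hold for all large $L$, and for which Lemma 6 holds. The remaining argument is deterministic.

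Allow the step sizes to depend on $L$ and to converge to positive limits. Remark 2 provides bounds uniform in $L$. Call a pair $(m,i)$ *active* if $P^m_{1,i}\ne0$. By invertibility of the Jacobian, $P^m_{t,i}$ then never vanishes. Otherwise it vanishes identically.

We argue by induction on $n$. Suppose that the conclusions hold for $m<n$, so that $z^m\to Z^m$ uniformly. Suppose also that the active points $H^m_{t,i}$, $m<n$, are pairwise distinct for almost every $t$.

*Step 1: The forward pass.* By Lemma 3 and Proposition 2, the maps $\Psi^n_{s,t}$ are locally Lipschitz uniformly in $L$, and asymptotically equicontinuous in $(s,t)$. By (3.10) and Lemma 4, every limit point $\bar\Psi$ is a locally Lipschitz flow with
$$\bar\Psi_{s,t}(x)=\bar\Phi^0_{s,t}(x)+(t-s)\mu^n_s(x)+O\big((t-s)^{4/3}\big),$$
locally uniformly in $x$. Its trajectories solve (3.2).

For uniqueness we use the flow argument of [19]. If $H$ is any solution and $s<t\le t'$, then
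$$|\bar\Psi_{t,t'}(H_t)-\bar\Psi_{s,t'}(H_s)|\le C|H_t-\bar\Psi_{s,t}(H_s)|=o(t-s).$$
So $t\mapsto\bar\Psi_{t,t'}(H_t)$ is constant, and $H_{t'}=\bar\Psi_{s,t'}(H_s)$. This proves uniqueness, and hence $\Psi^n\to\bar\Psi^n$.

By Proposition 2, on any ball $\bar\Psi^n_{s,t}-\mathrm{id}$ is a contraction when $t-s$ is small. Thus all maps $\bar\Psi^n_{s,t}$ are injective. They are proper by Lemma 3.

*Step 2: Solutions do not stick to earlier trajectories.* Let $H$ be a solution with drift $\mu^n$, and let $(m,i)$ be active, with $m<n$. All but countably many points of the closed set $\{t:H_t=H^m_{t,i}\}$ are limits from the right of other points of this set. At such a point, Definition 1 forces the two drifts to agree:
$$\sum_{l=m}^{n-1}\eta_l\,\beta(H^m_{t,i},Z^l_t)=0 .$$
View the left side as a function $D$ of the active positions and adjoints of steps $m,\dots,n-1$, with $(m,i)$ labelled $0$. It is locally $C^{1,1}$ on $\mathcal O$ by Lemma 5. Moreover,
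$$\partial_{p_0}D=\eta_m\,\mathbb E_\theta\big[\partial_\theta F(\theta,y_0)\,D\pi(g)\,\partial_\theta F(\theta,y_0)^\top\big]$$
has a positive definite quadratic form by Assumptions 1 and 2, so it is invertible.

The earlier paths satisfy the expansions required in Lemma 6, by (3.2) and (3.5). By induction they lie in $\mathcal O$ for almost every $t$. Hence $H_t\ne H^m_{t,i}$ for almost every $t$. Together with injectivity, this extends the distinctness hypothesis to step $n$.

By Lemma 5, $\partial_x\mu^n_t(H_t)$ exists for almost every $t$. It is given by the right side of (5.1) with $\Delta=\Delta^n_t$, and is therefore bounded.

*Step 3: The contribution of the weight updates.* Let $h$ be trajectories of $\theta^n$ converging uniformly to $H$. Put $\Delta_k=L^{1/2}(\theta^n_k-\theta^0_k)$ and
$$K_{s,t}=L^{-1/2}\sum_{k\in[s,t)}\big(\partial_xF(\theta^n_k,h_k)-\partial_xF(\theta^0_k,h_k)\big).$$
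As in (4.8), $|K_{s,t}|\le C\tau$. We claim that
$$K_{s,t}\longrightarrow\int_s^t\partial_x\mu^n_r(H_r)\,dr. \tag{5.3}$$

Write $v,a_j$ for the components of $\theta^0_k$. Up to $O(L^{-1/2})$, $K_{s,t}$ is the sum over $j$ of
$$L^{-1}\sum_k\mathbf 1_{\{\zeta_j(\theta^n_k,h_k)>0\}}\big(E_j\Delta^v_ka_j^\top+E_jv(\Delta^{a_j}_k)^\top\big)
+L^{-1/2}\sum_kE_jv\,a_j^\top\big(\mathbf 1_{\{\xi_{kj}+\zeta_j(\Delta_k,h_k)>0\}}-\mathbf 1_{\{\xi_{kj}>0\}}\big). \tag{5.4}$$
These sums are integrals against two empirical measures, which converge vaguely:
$$L^{-1}\sum_k\delta_{(k/L,\theta^0_k)}\to dt\,\mathcal N(d\theta),\qquad L^{-1/2}\sum_k\delta_{(k/L,\theta^0_k,\xi_{kj})}\to dt\,\nu_{j,H_t}(d\theta)\,d\xi. \tag{5.5}$$
Here $\mathcal N$ is the standard Gaussian law. The first limit follows from Lemma 2(a). For the second, use (4.1), (4.2) and Lemma 2(b). The substitution $b_j=-a_j\cdot y+L^{-1/2}\xi$ shows that $\bar\varphi(y)\to\iint\varphi\,d\nu_{j,y}\,d\xi$ locally uniformly.

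Suppose that $(k/L,\theta^0_k)\to(t,\theta)$ and that no preactivation of $\theta$ vanishes at an earlier active point $H^m_{t,i}$. Then (2.1) gives $\Delta_k\to\Delta^n_t(\theta)$. Inactive samples do not contribute, because their adjoints tend to zero. The excluded set is null for the first limit measure in (5.5). By Step 2 it is also null for the second, since distinct points define distinct hyperplanes.

The integrands in (5.4) therefore converge continuously at almost every point. The first is $O(\langle\theta\rangle^2)$ and the second is $O(\varphi_C/\langle\theta\rangle)$. Lemma 2(a) and (4.2) make their tails uniformly small, so we may pass to the limit. Since
$$\int\big(\mathbf 1_{\{\xi+c>0\}}-\mathbf 1_{\{\xi>0\}}\big)\,d\xi=c,$$
the two limits are the time integrals of the two terms of (5.1). This proves (5.3).

*Step 4: The backward pass.* Let $u$ be the drift of Lemma 4, and put
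$$\mathcal R_{s,t}=J^n_{s,t}(h_s)-G^{u_s}_{s,t}(h_s)-K_{s,t}.$$
We estimate this remainder by a discrete sewing argument, as in [7, 12].

First let $\tau_0\le t-s\le2\tau_0$ and $Y=\Phi^{u_s}_{s,\cdot}(h_s)$. Let $D_k$ be the differences between the factors of $J^n$ and those of $G^{u_s}$. As in (4.8), $\sum|D_k|\le C\tau$. The partial products along $Y$ are $I+O(\tau^\gamma)$. Expanding the product gives
$$\mathcal R_{s,t}=L^{-1/2}\sum_{k\in[s,t)}\big(\partial_xF(\theta^0_k,h_k)-\partial_xF(\theta^0_k,Y_k)\big)+O(\tau_0^{1+\gamma}).$$
Since $|h-Y|=O(\tau_0^{4/3})$, a summand is nonzero only if some $\xi_{kj}$ is $\tilde O(L^{-1/30})$. The second limit in (5.5) gives no mass to $\{\xi=0\}$. Together with (4.2), this shows that the sum of $|\mathcal R|$ over any disjoint family of such intervals is $o(1)$.

Now split a longer interval $[s,t]$ at a layer $r$ nearest to its midpoint. Use subscripts $1,2$ for the two halves. Regularity gives
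$$|\Phi^{u_s}_{s,r}(h_s)-h_r|+\tau|u_s-u_r|\le C\tau^{4/3}.$$
By the flow property and Lemma 1(b), and because $7\gamma/3=21/20$,
$$G^{u_s}_{s,t}(h_s)=G_2G_1+O(\tau^{21/20}).$$
Also $J_2J_1-G_2G_1=(K_2+\mathcal R_2)J_1+G_2(K_1+\mathcal R_1)$, where $J_1$ and $G_2$ are $I+O(\tau^\gamma)$. Therefore
$$|\mathcal R_{s,t}|\le(1+C\tau^\gamma)\big(|\mathcal R_1|+|\mathcal R_2|\big)+C\tau^{21/20}.$$
Iterate down to lengths in $[\tau_0,2\tau_0]$. The prefactors have a bounded product and the added errors form a geometric series. We obtain
$$|\mathcal R_{s,t}|\le C(t-s)^{21/20}+o(1).$$

By Proposition 2, the paths $t\mapsto J^n_{0,t}(h_0)$ are asymptotically equicontinuous and have bounded inverses. By (5.3) and the last estimate, every limit point is an invertible solution $\bar J$ of (3.5). If $\bar J'$ is another solution, then $\bar J_t^{-1}\bar J'_t$ has increments $o(t-s)$, so it equals $I$. Hence $J^n_{s,t}(h_s)\to\bar J_t\bar J_s^{-1}$.

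This argument applies along all convergent sequences of depths $(s,t)$, inputs and step sizes. The convergence is therefore locally uniform, with a continuous limit. Since $J^n_{s,t}$ is the weak derivative of $\Psi^n_{s,t}$, the map $\bar\Psi^n_{s,t}$ is $C^1$ and the limit is its derivative. An injective proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism. Finally $z^n\to Z^n$, which completes the induction.

The limit is determined by $(\bar\Phi,\bar G)$, so its law does not depend on the subsequence chosen in Step 0. ∎

### 5.3 Proof of Theorem 2

Taylor's formula gives
$$w^n_k=w^0_k+L^{-1}\nabla\psi(\theta^0_k)\cdot\Delta_k+O\big(L^{-3/2}\langle\theta^0_k\rangle^2\big).$$
The partial sums of the first term converge by Lemma 1(c). Those of the second converge to $\int_0^t\bar w^n_s\,ds$ by the first limit in (5.5), as in Step 3. This convergence is uniform because their increments are $O(\tau)$. The remainders sum to $O(L^{-1/2})$.

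The same expansion gives $\sum_{k<Lt}(w^n_k)^2=L^{-1}\sum_{k<Lt}\psi(\theta^0_k)^2+O(L^{-1/2})$, and the law of large numbers applies. Finally, by (3.6), $\bar w^n_s$ is a locally Lipschitz function of $(Z^m_s)_{m<n}$. These paths are $\gamma$-Hölder, and so is the trend. ∎

## References

[1] F. Benning, I. Nourdin, G. Peccati. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.

[2] B. Bordelon, L. Noci, M. B. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. ICLR, 2024.

[3] L.-P. Chaintron, L. Chizat, J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026.

[4] L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167, 2025.

[5] A.-S. Cohen, R. Cont, A. Rossier, R. Xu. Scaling properties of deep residual networks. ICML, 2021.

[6] R. Cont, A. Rossier, R. Xu. Asymptotic analysis of deep residual networks. arXiv:2212.08199, 2022.

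[7] A. M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. Appl. Math. Res. Express, 2008.

[8] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[9] D. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.

[10] P. Friz, A. Shekhar. Doob–Meyer for rough paths. Bull. Inst. Math. Acad. Sin. 8, 2013.

[11] P. Gassiat, F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.

[12] M. Gubinelli. Controlling rough paths. J. Funct. Anal. 216, 2004.

[13] S. Hayou. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688, 2022.

[14] K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. CVPR, 2016.

[15] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica 9, 1989.

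[16] P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. J. Mach. Learn. Res., 2025.

[17] P. Marion, Y.-H. Wu, M. Sander, G. Biau. Implicit regularization of deep residual networks towards neural ODEs. ICLR, 2024.

[18] S. Peluchetti, S. Favaro. Infinitely deep neural networks as diffusion processes. AISTATS, 2020.

[19] A. Shaposhnikov. Some remarks on Davie's uniqueness theorem. Proc. Edinb. Math. Soc. 59, 2016.

[20] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[21] G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: feature learning in infinite-depth neural networks. ICLR, 2024.

[22] R. Zhang, S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729, 2026.
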